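# Long Shots First: Ordering Parallel Offers When Hiring Under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm has $t$ rounds in which to fill $k$ identical positions. In each round it may make one offer per unfilled position, and candidates accept independently with known probabilities. We ask in what order the candidates should be approached, and we answer this question for large $k$.

A single fixed waitlist, sorted by *increasing acceptance probability* and computable in polynomial time, obtains a $1-(1+o(1))\sqrt{\ln k/k}$ fraction of the optimal adaptive value, whatever the deadline. No waitlist does better in the worst case, even in the leading constant of the loss. The bound improves on the previous guarantee of $1-1/e$ for every $k\ge100$. Other orders lose a constant factor, even when candidates may be skipped adaptively. As $k\to\infty$, decreasing value guarantees exactly $3/4$ of the optimum, and decreasing expected value guarantees exactly $1/2$.

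## 1. Introduction

An organization with many openings rarely makes its offers one at a time. It ranks the candidates, makes as many offers as it has seats, and replaces each refusal with the next name on the list. The ranking is usually by merit. When offers are sequential there is a good reason for this: among a fixed set of candidates, it is optimal to approach the most valuable one first (Purohit et al., 2019).

Parallel offers add a second consideration. An unfilled position is also the right to make one offer per round, so every hire slows down the rest of the search. Purohit et al. illustrate this with a two-position example in which a candidate who is certain to accept should be kept waiting. Their algorithm avoids the issue by giving each position a separate list, and so does the later algorithm of Epstein and Ma (2022). This leaves a basic question unexamined: *if all positions draw on one list, how should the list be sorted, and how much is lost by sorting it by merit?*

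We use the parallel model of Purohit et al. There are $n$ candidates, $k$ identical positions and $t$ rounds. Candidate $i$ has value $v_i>0$ and accepts an offer with probability $p_i\in(0,1]$, independently of the others. A round that starts with $\ell$ unfilled positions allows at most $\ell$ simultaneous offers. Each candidate gets at most one offer, and acceptances are final. We write $\mathsf{paropt}_{k,t}$ for the largest expected total value that an adaptive policy can hire.

A **waitlist** is a sequence of distinct candidates, fixed in advance. When $\ell$ positions are unfilled, it makes offers to its next $\ell$ names, or to all remaining names if there are fewer. More generally, a policy **follows** an order $\prec$ on the candidates if $i\prec j$ whenever $i$ gets an offer in an earlier round than $j$. Such a policy may decide adaptively whom to skip and how many offers to make. All our algorithms produce waitlists, while our impossibility results for specific orders cover all policies that follow them.

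### 1.1 Our Contributions

For $k\ge13$, let
$$\gamma_k=\Big(1-\sqrt{\tfrac{\ln k}{k}}-\tfrac7k\Big)\Big(1-\tfrac1{\sqrt k}\Big).$$
This increases to $1$, with $\gamma_{100}>0.64>1-1/e$ and $\gamma_{1000}>0.88$. The guarantees below hold for $k\geq 13$ and for all $n$ and $t$.

- In Section 2, we compute a waitlist, sorted by increasing $p_i$, that obtains $\gamma_k\cdot\mathsf{paropt}_{k,t}$. Every other fixed rule for ranking pairs $(p,v)$ loses a constant factor.
- In Section 3, we compute a waitlist, sorted by decreasing $v_i$, that obtains $\frac34\gamma_k\cdot\mathsf{paropt}_{k,t}$. The constant $3/4$ is optimal for policies that follow this order.
- In Section 4, we show that any order allows $\frac12\gamma_k\cdot\mathsf{paropt}_{k,t}$, and that the constant $1/2$ is optimal for decreasing $p_iv_i$.
- In Section 5, we show that the worst-case ratio between the best waitlist and the best adaptive policy is $1-(1+o(1))\sqrt{\ln k/k}$.

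We also determine how far extra time makes up for a poor order. Suppose the ordered policy gets $ct$ rounds, for a fixed integer $c\ge1$, and is still compared with $\mathsf{paropt}_{k,t}$. The exact worst-case ratios as $k\to\infty$ are as follows.

| Order of offers | $t$ rounds | $ct$ rounds |
|---|---|---|
| Increasing $p_i$ | $1$ | $1$ |
| Decreasing $v_i$ | $3/4$ | $1-c^c/(c+1)^{c+1}$ |
| Decreasing $p_iv_i$ | $1/2$ | $c/(c+1)$ |

### 1.2 Related Work

Purohit et al. (2019) introduced the model and gave a $1/8$ guarantee for parallel offers. Decreasing value and decreasing expected value are the two greedy baselines in their experiments. Epstein and Ma (2022) raised the guarantee to $1-1/e$, which is the best previous bound we know of. Their result holds for every $k$ and allows non-identical positions, whereas ours improves on it only for identical positions and large $k$. Policies with one list per position cannot pass $1-1/e$ even as $k\to\infty$ (Appendix A.1).

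For sequential offers, Epstein and Ma obtain $1-e^{-k}k^k/k!\approx1-1/\sqrt{2\pi k}$ from a non-adaptive list in order of value. Similar bounds were known for posted prices (Chakraborty et al., 2010; Yan, 2011). Our results show that neither the order nor the rate carries over to parallel offers. Other work studies a single batch of offers with a penalty for missing the target (Kehne et al., 2022), and treatment effects under randomized waitlists (de Chaisemartin and Behaghel, 2015).

We borrow several standard tools. Holding back about $\sqrt{k\log k}$ units of capacity is familiar from static thresholds in prophet inequalities (Hajiaghayi et al., 2007). Our rounding step is the floating-variable method of Beck and Fiala (1981), applied to prefixes as by Bárány and Grinberg (1981). Procedure 2 is the greedy algorithm for a polymatroid (Edmonds, 1970). Our hard instances are mostly enlarged versions of Example 2 of Purohit et al.

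## 2. Waitlists: Who should get the first offers?

We call a candidate with $p_i=1$ *sure*, and informally call one with small $p_i$ a *long shot*.

**Example 1.** There are $k/2$ sure candidates of value slightly above $1$, and many long shots of value $1$. A position devoted to long shots for all $t$ rounds is filled with probability $1/2$. Both $k$ and $t$ are large.

If we try long shots until the last round, about half the positions remain for the sure candidates, and we hire about $k$ people. If we start with the sure candidates, only $k/2$ positions are left to search with, and we hire about $3k/4$. We will see that this is the worst case for the value order.

### 2.1 Special case: Divisible candidates

Let $x_{ir}$ be the probability that an optimal policy makes an offer to $i$ in round $r$. That event is independent of $i$'s response. Hence $\mathsf{paropt}_{k,t}$ is at most the value $\mathsf{LP}$ of the program that maximizes $\sum_ip_iv_iy_i$ subject to $x\ge0$, $y_i=\sum_rx_{ir}\le1$, and
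$$\sum_ix_{ir}+\sum_{r'<r}\sum_ip_ix_{ir'}\le k\qquad(r=1,\dots,t).\tag{1}$$
Rounds without offers can be deleted, so we may assume $t\le n$. The program then has polynomial size. Note that (1) implies $\sum_iy_i\le kt$ and $\sum_ip_iy_i\le k$.

A **fractional list** is a sequence of entries, each with a length $y_i\ge0$ and a probability $p_i$. Lay the entries end to end on $[0,N]$, where $N=\sum_iy_i$. Let $H(s)$ be the integral of the probability over $[0,\min(s,N)]$, which we call the *mass* hired up to position $s$. After $r$ rounds the list has reached position $s_r$, where
$$s_0=0,\qquad s_r=\varphi(s_{r-1}),\qquad \varphi(s)=s+k-H(s).$$
Since $H$ is nondecreasing and $1$-Lipschitz, $\varphi$ is nondecreasing, and $H(s_r)\le k$ by induction. The list **finishes in $t$ rounds** if $s_t\ge N$. In that case $H(N)\le k$.

**Lemma 1.** *Suppose $x\ge0$ satisfies (1). The fractional list with lengths $y_i=\sum_rx_{ir}$, in any order of nondecreasing $p_i$, finishes in $t$ rounds.*

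*Proof.* Let $n_r=\sum_{r'\le r}\sum_ix_{ir'}$ and $h_r=\sum_{r'\le r}\sum_ip_ix_{ir'}$. Among all portions of the list with total length $n_r$, the initial one has the least mass, so $h_r\ge H(n_r)$. By (1),
$$n_{r+1}\le n_r+k-h_r\le\varphi(n_r).$$
Since $\varphi$ is nondecreasing, induction gives $n_r\le s_r$. Thus $N=n_t\le s_t$. ∎

So with divisible candidates, the values determine who is on the list, and the probabilities alone determine the order.

### 2.2 General problem: Rounding a fractional list

Procedure 1 turns a fractional list into a waitlist in the same order. Let $\lambda=\lceil\sqrt{k\ln k}\,\rceil$ and $\alpha=1-(\lambda+6)/k$. For $k\ge13$ we have $\alpha>0$.

> **Procedure 1: Round$(y)$**
> 1. Set $Y\gets\alpha y$.
> 2. While at least three coordinates of $Y$ lie in $(0,1)$, take the first three in list order. Move them in a direction that preserves $\sum_iY_i$ and $\sum_ip_iY_i$ and does not decrease $\sum_ip_iv_iY_i$. Stop when one of them reaches $0$ or $1$.
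> 3. Round the remaining fractional coordinates up, and list the candidates with $Y_i=1$.

A suitable direction exists because two linear equations in three unknowns have a nonzero solution, whose sign we are free to choose.

**Lemma 2.** *Let $k\ge13$, and suppose a fractional list with lengths $y_i\le1$ finishes in $T$ rounds. In $T$ rounds, the waitlist produced by Procedure 1 obtains expected value at least $\gamma_k\sum_ip_iv_iy_i$.*

*Proof.* Fix a prefix of the list. Its sums of $Y_i$ and of $p_iY_i$ do not change until Step 2 first uses a coordinate outside the prefix, or until Step 2 ends. At that moment at most two coordinates in the prefix are fractional, and integral coordinates never change. So each of the two sums ends within $2$ of its initial value. In particular, the waitlist has length $M\le\alpha N+2$.

Let $A(\ell)$ be the number of candidates among the first $\ell$ names who would accept, with $A(\ell)=A(M)$ for $\ell>M$. The list with lengths $\alpha y$ has mass function $H_\alpha(s)=\alpha H(s/\alpha)$. Applying the two bounds to the prefix that ends at the $\ell$th name gives
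$$\mathbb E A(\ell)\le H_\alpha(\ell+2)+2\le H_\alpha(\ell)+4.$$
This extends to $\ell>M$ because $H_\alpha$ is nondecreasing. Also $\operatorname{Var}A(M)\le\mathbb EA(M)\le\alpha k+2\le k-\lambda$.

We use the maximal form of Bernstein's inequality (Freedman, 1975). For independent centered variables bounded by $1$, with total variance at most $V$, some partial sum reaches $\lambda$ with probability at most $\exp(-\lambda^2/(2V+2\lambda/3))$. So with probability at least $1-e^{-\lambda^2/2k}\ge1-k^{-1/2}$,
$$A(\ell)\le H_\alpha(\ell)+\lambda+4\quad\text{for all }\ell.\tag{2}$$

Define $S_0=0$ and $S_r=S_{r-1}+k-A(S_{r-1})$. In its first $r$ rounds the waitlist makes offers to its first $\min(S_r,M)$ names. When (2) holds,
$$S_r\ge S_{r-1}+\alpha k-H_\alpha(S_{r-1})+2=\alpha\varphi(S_{r-1}/\alpha)+2.$$
By induction $S_r\ge\alpha s_r+2$ for $r\ge1$. Thus $S_T\ge\alpha N+2\ge M$, and every name gets an offer.

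Each name therefore gets an offer with probability at least $1-k^{-1/2}$, and whether it does is independent of its own response. The expected value is at least
$$(1-k^{-1/2})\sum_ip_iv_iY_i\ \ge\ (1-k^{-1/2})\,\alpha\sum_ip_iv_iy_i\ \ge\ \gamma_k\sum_ip_iv_iy_i.\qquad∎$$

Applying Lemmas 1 and 2 to an optimal solution of the linear program gives our first result.

**Theorem 3.** *For $k\ge13$, one can compute in polynomial time a waitlist, sorted by nondecreasing acceptance probability, whose expected value in $t$ rounds is at least $\gamma_k\cdot\mathsf{paropt}_{k,t}$.*

**No other rule works.** A *ranking rule* is a total order on pairs $(p,v)$ that does not depend on the instance. Theorem 3 applies to every rule that puts smaller probabilities first. The next claim, proved in Appendix A.2, shows that these are the only asymptotically optimal rules.

**Claim 4.** *Suppose a ranking rule puts $(p',v')$ ahead of $(p,v)$, where $p<p'$. There is an $\varepsilon>0$ such that, for all large $k$, some instance with $t=2$ limits every policy following the rule to $(1-\varepsilon)\,\mathsf{paropt}_{k,2}$.*

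## 3. Making Offers in Order of Value

A firm may be unwilling to keep a better candidate waiting. We now determine what this costs. Fix an integer $c\ge1$, give the firm $ct$ rounds, and let
$$\delta=\max_{0\le q\le1}q^c(1-q)=\frac{c^c}{(c+1)^{c+1}}.$$
The main case is $c=1$, where $\delta=1/4$.

Take an optimal solution $(x,y)$ of the linear program for $t$ rounds. Discard the candidates with $y_i=0$, and index the rest so that $v_1\ge\dots\ge v_n$. Let $w_i=p_iy_i$ be the mass of candidate $i$. In this order the fractional list may take too long, so we remove some of it. Procedure 2 removes the candidates least likely to accept, subject to no prefix losing more than a $\delta$ fraction of its mass.

> **Procedure 2: Thin$(y)$**
> 1. Set $d\gets0$.
> 2. For each candidate $i$, in order of nondecreasing $p_i$, raise $d_i$ as far as possible subject to $d_i\le w_i$ and $\sum_{h\le j}d_h\le\delta\sum_{h\le j}w_h$ for all $j$.
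> 3. Return the lengths $y_i'=(w_i-d_i)/p_i$.

The values are nonincreasing, so summation by parts gives $\sum_iv_id_i\le\delta\sum_iv_iw_i$. That is,
$$\sum_ip_iv_iy_i'\ge(1-\delta)\,\mathsf{LP}.\tag{3}$$
It remains to show that the thinned list finishes on time. We need one inequality, proved in Appendix A.2. For $c=1$ it says that $ab\le(a+b)/4$.

**Claim 5.** *If $a,b\ge0$ and $a+b\le1$, then $1-(1-a)(1-b)^c\ge(1-\delta)(a+b)$.*

**Lemma 6.** *The fractional list with lengths $y'_1,\dots,y'_n$, in this order, finishes in $ct$ rounds.*

*Proof.* We divide the list into blocks and build a reference list with the same blocks that finishes in $t$ rounds. We then show that the thinned list completes each block no later than the reference list does, if it runs $c$ rounds per unit of time.

*Blocks.* Call prefix $j$ *tight* if its constraint in Step 2 holds with equality. A tight prefix stays tight. At the end, prefix $n$ is tight. Otherwise let $j<n$ be the largest tight prefix, or $0$ if there is none. Then $d_i=w_i$ for all $i>j$, which violates the constraint for prefix $n$.

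Consider the first step at which some prefix $j\ge i$ becomes tight. Let $\theta_i$ be the acceptance probability of the candidate processed at that step. The definition gives three properties.

- We have $0<\theta_1\le\dots\le\theta_n$. If $\theta_j<\theta_{j+1}$, then prefix $j$ is tight.
- If $p_i<\theta_i$, then no prefix containing $i$ was tight after $i$ was processed, so $y_i'=0$.
- If $p_i>\theta_i$, then such a prefix was tight before $i$ was processed, so $y_i'=y_i$.

A *block* is a maximal run of indices with the same $\theta_i$. Let $\theta^{(1)}<\theta^{(2)}<\cdots$ be the thresholds of the blocks. Every block ends at a tight prefix. Define the *excess* of candidate $i$ to be
$$e_i=(p_i-\theta_i)^+y_i=(p_i-\theta_i)\,y_i'.$$

*The reference list.* Replace each $p_i$ by $\theta_i$ and each $x_{ir}$ by $x_{ir}\min(1,p_i/\theta_i)$. No term of (1) increases. The $\theta_i$ are nondecreasing, so by Lemma 1 the resulting list, in the order $1,\dots,n$, finishes in $t$ rounds. Its $i$th entry has mass $\min(p_i,\theta_i)y_i=w_i-e_i$.

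*The comparison.* Divide all lengths, masses and excesses by $k$, so that the capacity is $1$. Let $z(\tau)$ be the position of the reference list at time $\tau$, where each round takes one unit of time and we interpolate linearly within rounds. Define $s(\tau)$ in the same way for the thinned list, with each round taking time $1/c$.

Let $T_\beta\le t$ be the first time $z$ reaches the end of block $\beta$. Let $N_\beta$ be the position at which block $\beta$ ends in the thinned list, and put $T_0=N_0=0$. We show by induction that $s(T_\beta)\ge N_\beta$. For the last block, this is the lemma.

Suppose the inequality holds for all earlier blocks, but $s(T_\beta)<N_\beta$. Let $a$ be the total excess in blocks $1,\dots,\beta$, and let $b$ be their total mass in the reference list. Then $a+b$ is the sum of their $w_i$, so $a+b\le1$.

Let $H$ be the mass function of the thinned list. Let $B$ be the mass function of the same list with each $p_i$ replaced by $\theta_i$. Then $H\le a+B$ on $[0,N_\beta]$. Since block $\beta$ ends at a tight prefix,
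$$a+B(N_\beta)=H(N_\beta)=(1-\delta)(a+b).\tag{4}$$

Set $\theta(\tau)=\theta^{(g)}$ for $\tau\in(T_{g-1},T_g]$ and $g\le\beta$, and set $\theta(\tau)=0$ for $\tau>T_\beta$. Let $\sigma_r$ be the average of $\theta(\tau)$ over $[r-1,r]$, and let $\sigma'_h$ be its average over $[(h-1)/c,\,h/c]$. Up to time $T_\beta$, round $r$ of the reference list fills a $\sigma_r$ fraction of its remaining capacity. Therefore
$$1-b=\prod_{r=1}^t(1-\sigma_r).$$

Now consider the thinned list. For $\tau\in(T_{g-1},T_g]$ with $g\le\beta$, the induction hypothesis gives $N_{g-1}\le s(\tau)<N_\beta$. So the threshold at position $s(\tau)$ is at least $\theta(\tau)$. Put
$$D_h=1-a-B\big(s(\min(h/c,\,T_\beta))\big).$$
If round $h$ starts before $T_\beta$, its speed is $c(1-H(s_{h-1}))$. In the part of the round before $T_\beta$, the function $B$ therefore grows by at least
$$\sigma_h'\,(1-H(s_{h-1}))\ \ge\ \sigma'_hD_{h-1}.$$
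Hence $D_h\le(1-\sigma_h')D_{h-1}$. This also holds for later rounds, where $\sigma_h'=0$.

Each $\sigma_r$ is the mean of $c$ consecutive $\sigma'_h$, so the AM–GM inequality gives
$$D_{ct}\le(1-a)\prod_{h=1}^{ct}(1-\sigma_h')\le(1-a)\prod_{r=1}^t(1-\sigma_r)^c=(1-a)(1-b)^c.$$
By Claim 5 and (4),
$$a+B(s(T_\beta))=1-D_{ct}\ \ge\ (1-\delta)(a+b)=a+B(N_\beta).$$
But $B$ is strictly increasing on $[0,N_\beta]$, so this contradicts $s(T_\beta)<N_\beta$. ∎

Lemmas 2 and 6, together with (3), give the following.

**Theorem 7.** *For $k\ge13$ and a fixed integer $c\ge1$, one can compute in polynomial time a waitlist, sorted by nonincreasing value, whose expected value in $ct$ rounds is at least*
$$\Big(1-\frac{c^c}{(c+1)^{c+1}}\Big)\gamma_k\cdot\mathsf{paropt}_{k,t}.$$

**Related orders.** The same guarantee holds for every order $\prec$ in which $i\prec j$ whenever $v_i>v_j$ and $p_i<p_j$. Start from the value order with ties broken by $\prec$, and sort the thinned list into $\prec$ by exchanging adjacent inverted pairs. Each exchange moves a weakly smaller probability forward. This lowers $H$ pointwise, so the list still finishes on time. In particular, the guarantee holds for decreasing $v_ip_i^\kappa$ whenever $\kappa\le0$.

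**A lower bound.** The constant in Theorem 7 cannot be improved, even with adaptivity. Appendix A.1 gives instances on which every policy that follows the value order obtains at most $(1-\delta+O(k^{-1/2}))\,\mathsf{paropt}_{k,t}$ in $ct$ rounds. Since $\delta\sim1/(ec)$, a firm that follows the value order needs about $1/(e\varepsilon)$ times as many rounds to bring its worst-case loss down to $\varepsilon$.

## 4. Making Offers in an Arbitrary Order

For an arbitrary order we thin uniformly. Multiply the lengths in an optimal solution by $c/(c+1)$. The total mass is then at most $kc/(c+1)$, so every round advances at least $k/(c+1)$ along the list. The total length is at most $ktc/(c+1)$, so the list finishes in $ct$ rounds. Lemma 2 now gives the following.

**Theorem 8.** *For $k\ge13$, an integer $c\ge1$ and any order of the candidates, some waitlist sorted in that order obtains at least $\frac{c}{c+1}\gamma_k\cdot\mathsf{paropt}_{k,t}$ in $ct$ rounds.*

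**A lower bound.** Appendix A.1 shows that the constant $c/(c+1)$ is optimal for decreasing $v_ip_i^\kappa$, for every $\kappa>0$. Thus expected value ($\kappa=1$) is asymptotically as bad as the worst possible order. For $c=1$, the guarantee drops from $3/4$ to $1/2$ as soon as the exponent becomes positive.

## 5. A Lower Bound for Waitlists

Let $\rho_k$ be the infimum, over all instances with $k$ positions, of the value of the best waitlist divided by $\mathsf{paropt}_{k,t}$. Theorem 3 gives $\rho_k\ge\gamma_k$. We show that this is asymptotically sharp.

For $q\in(0,1)$, let $\mathcal I(q)$ be the following instance. There are $m=\lfloor qk\rfloor$ sure candidates and $kt$ long shots, all of value $1$. The long shots accept with the probability $p$ defined by $(1-p)^t=q$. Note that $pt\le\ln(1/q)$. We always take $t$ large enough that $p\le1/k$.

An adaptive policy can try long shots for $t-1$ rounds and then turn to the sure candidates. Before the last round, the number of unfilled positions is binomial with mean $kq/(1-p)\le m+2$. Hence
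$$\mathsf{paropt}_{k,t}\ge k-\sqrt k-2.\tag{5}$$
A waitlist must instead fix in advance how many long shots precede the sure candidates. With too many, it risks never reaching the sure candidates. With too few, it gives up search capacity early.

**Theorem 9.** *As $k\to\infty$, $\ \rho_k=1-(1+o(1))\sqrt{\ln k/k}$.*

*Proof.* Fix $q\in(0,1)$ and $\eta\in(0,1/5)$, and let $\Delta=\sqrt{k\ln k}$. Throughout, $k$ is large, and implicit constants depend only on $q$ and $\eta$. Let $\sigma\in(0,1]$ be the standard deviation of $\min(E,\ln(1/q))$, where $E$ is exponential with mean $1$. We choose $t$ so that every waitlist on $\mathcal I(q)$ leaves
$$U\ge(1-5\eta)\sigma\Delta-O(\sqrt k)\tag{6}$$
positions unfilled in expectation. Since $\sigma\to1$ as $q\to0$, the theorem follows from (5), (6) and Theorem 3.

*A comparison list.* Fix a waitlist. Number the long shots in list order, with the unlisted ones last, and let $A(\ell)$ count those among the first $\ell$ who would accept. Let $Q_r$ be the number of long shots that get offers in the first $r$ rounds. Let $Z_r$ be the same quantity for the *pure list*, which consists of all the long shots and nobody else. Then
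$$Q_{r+1}\le Q_r+k-A(Q_r),\qquad Z_{r+1}=Z_r+k-A(Z_r).$$
Since $\ell-A(\ell)$ is nondecreasing, $Q_r\le Z_r$ for all $r$.

Write $Z=Z_t$. Counting offers position by position shows that $Z$ is distributed as a sum of $k$ independent copies of $\min(G,t)$, where $G$ is geometric with parameter $p$. So $pZ$ has mean $k(1-q)$ and variance at most $k$. As $t\to\infty$ with $k$ fixed, $pZ$ converges in distribution to a sum of $k$ independent copies of $\min(E,\ln(1/q))$.

We use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1). If $\xi\to\infty$ and $\xi=o(\sqrt k)$, a sum of $k$ independent copies of a bounded variable of variance $\sigma^2>0$ falls more than $\xi\sigma\sqrt k$ below its mean with probability $e^{-(1+o(1))\xi^2/2}$. Define
$$L_0=\Big\lceil\frac{k(1-q)-(1-\eta)\sigma\Delta}{p}\Big\rceil.$$
Taking $\xi=(1-\eta)\sqrt{\ln k}$, we can choose $t=t(k)$, independently of the waitlist, so that
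$$\Pr[Z<L_0]\ge k^{-(1-\eta)^2/2-o(1)}.\tag{7}$$

*Most sure candidates must come early.* Let $X$ be the number of sure candidates hired. Then
$$U\ge(m-\mathbb EX)+\big(k(1-q)-p\,\mathbb EQ_t\big),\tag{8}$$
and both terms are nonnegative. We may assume $U\le\Delta$, since otherwise (6) holds. Let $j=\lceil(1-\eta)m\rceil$. By Markov's inequality and (7),
$$\Pr[X<j]\le\frac{\Delta}{\eta m}=k^{-1/2+o(1)}<\Pr[Z<L_0].$$
In particular, the waitlist contains at least $j$ sure candidates. Let $L$ be the number of long shots before the $j$th of them. If $X\ge j$, then $Z\ge Q_t\ge L$. Hence $\Pr[Z<L]\le\Pr[X<j]<\Pr[Z<L_0]$, and so $L<L_0$.

*The search is slow afterwards.* The variable $A(L_0)$ is binomial with mean $k(1-q)-O(\Delta)$, and $k-A(Z)$ is binomial with mean $qk$. By Chebyshev's inequality, with probability $1-O(1/k)$,
$$A(L_0)\ge k(1-q)-\eta m/2\qquad\text{and}\qquad k-A(Z)\ge m/2.$$
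Suppose these hold, and consider a round that starts with $Q_{r-1}\ge L_0$. The waitlist has already hired at least $j+A(L_0)$ people, so it makes at most $2\eta m$ offers. The pure list is also past position $L_0$, and it makes at least $m/2$ offers. All earlier rounds together contribute at most $L_0+k$ to $Q_t$. Therefore
$$Q_t\le L_0+k+4\eta\,(Z-L_0)^+.$$
On the exceptional event we use $pQ_t\le pkt=O(k)$. Since $pk\le1$ and $\mathbb E(pZ-pL_0)^+\le\sigma\Delta+\sqrt k$, we obtain
$$p\,\mathbb EQ_t\le k(1-q)-(1-5\eta)\sigma\Delta+O(\sqrt k).$$
Substituting into (8) proves (6). ∎

A randomized waitlist is a mixture of deterministic ones, so it obeys the same bound.

## 6. Conclusions

With many positions and parallel offers, the usual waitlist is nearly optimal, provided that it starts with the shortlisted candidates who are least likely to accept. In the worst case, sorting by merit costs a quarter of the value, and sorting by expected value costs half.

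Our ratios are sharp only as $k\to\infty$, and we claim no improvement on $1-1/e$ for $k<100$. It would be interesting to know whether policies that follow the value order achieve $3/4$ for every $k$, and what the exact value of $\rho_2$ is.

## A. Appendix

### A.1 Gaps between restricted and optimal policies

By averaging, it suffices to bound deterministic policies. We use the following observation twice. Suppose a policy follows an order that puts all sure candidates before all long shots. Nothing random happens before its first offer to a long shot, and no sure candidate gets an offer after that round. So the number $u$ of sure candidates it hires is deterministic, and only $k-u$ positions are ever offered to long shots.

**Decreasing value.** Take $\mathcal I(q)$ with $q=c/(c+1)$, and raise the value of each sure candidate to $1+1/k$. In $ct$ rounds, each of the $k-u$ remaining positions stays unfilled with probability at least $(1-p)^{ct}=q^c$. Since $u\le qk$, the policy obtains at most
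$$u+1+(k-u)(1-q^c)\ \le\ k+1-k(1-q)q^c\ =\ (1-\delta)k+1.$$
By (5), this is at most $(1-\delta+O(k^{-1/2}))\,\mathsf{paropt}_{k,t}$.

**Decreasing $v_ip_i^\kappa$ with $\kappa>0$.** Take $k\ge2$ sure candidates of value $1$, and $kt$ long shots with probability $p=1/(kt)$ and value $v=k/c$. Choose $t\ge2k$ large enough that $vp^\kappa<1$, so the sure candidates come first. Each offer to a long shot is worth $pv=1/(ct)$ in expectation. In $ct$ rounds the policy therefore obtains at most
$$u+(k-u)\,ct\cdot pv=k.$$

An unrestricted policy can try long shots for $t-1$ rounds and then fill the remaining positions with sure candidates. It hires $h=k(1-(1-p)^{t-1})$ long shots in expectation, and $1-1/k\le h\le1$. Its value is
$$k-h+\frac{hk}{c}\ \ge\ (k-1)\,\frac{c+1}{c}.$$
The ratio is at most $\frac{c}{c+1}\cdot\frac{k}{k-1}$.

**One list per position.** Take $n=Mk$ candidates of value $1$ and probability $1/M$, with $t=n$. The optimum is $\mathbb E\min(\mathrm{Bin}(n,1/M),k)\ge k-\sqrt k$. Disjoint lists of lengths $n_1,\dots,n_k$ obtain
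$$\sum_j\big(1-(1-1/M)^{n_j}\big)\le k\big(1-(1-1/M)^M\big)$$
by concavity. The ratio is at most $1-1/e+o(1)$ as $M,k\to\infty$.

### A.2 Deferred Proofs

*Proof of Claim 4.* Take $k$ candidates of type $(p,v)$ and $m=\lfloor k(1-p)\rfloor$ of type $(p',v')$. Say that a candidate is *missed* if they get no offer. A policy's value is the constant $kpv+mp'v'$ minus the expected sum of $p_iv_i$ over missed candidates. Offering to the first type in round 1 and to the second type in round 2 misses $\mathbb E(m-\mathrm{Bin}(k,1-p))^+=O(\sqrt k)$ candidates in expectation.

Now consider a deterministic policy that follows the rule. Suppose that in round 1 it makes $u$ offers to type $(p,v)$ and $u'$ offers to type $(p',v')$. Since $u+u'\le k$, its expected total number of offers is at most
$$k+u(1-p)+u'(1-p')\ \le\ k+k(1-p)-u'(p'-p).$$
So it misses at least $u'(p'-p)-1$ candidates in expectation.

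It also misses at least $m-u'$ candidates. If $u>0$, the rule forbids offers in round 2 to the remaining candidates of type $(p',v')$. If $u=0$, it makes at most $k+u'$ offers in total.

The larger of these two bounds is $\Omega(k)$. Hence the policy falls short of $\mathsf{paropt}_{k,2}=O(k)$ by $\Omega(k)$. ∎

*Proof of Claim 5.* Let $u=a+b$, which we may assume is positive, and define
$$f(x)=\Big(1-\frac{xa}{u}\Big)\Big(1-\frac{xb}{u}\Big)^c.$$
On $[0,1]$ this is a product of nonnegative, nonincreasing linear functions, so it is convex. We have $f(0)=1$ and $f(1)=(1-a/u)(a/u)^c\le\delta$. Therefore $(1-a)(1-b)^c=f(u)\le1-u+\delta u$. ∎
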